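# Implicit Smoothing Without a Landscape: Sharp Condition-Number Thresholds for Coherent Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent Coordinate Descent (CoCD) uses central differences with a fixed, large interval, on the view that this smooths the optimization landscape. Each partial derivative, however, is averaged along a different axis. We ask whether any function remains on which the method descends. For strongly convex objectives on $\mathbb R^n$ with condition number $\kappa$, the answer changes at $\kappa=1+4/\sqrt n+O(1/n)$. Write $\theta=(\kappa-1)/(\kappa+1)$. If $n<4/\theta^2-2$, such a function always exists, and CoCD converges with a dimension-free rate. If $n>4/\theta^2+5$, there is a smooth objective on which CoCD fails to converge from almost every initial point, for every budget, momentum and sufficiently small learning rate. We also determine how much dynamics central differences can create. For fixed $\kappa$, they realize every smooth flow of dimension $(\theta^2-o(1))n$, and the constant $\theta^2$ is optimal. The attainable dimension drops to half of $\theta^2n$ when $1\ll\theta^2n\ll\log n$. These results come from the geometry of the $2n$ query points.

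## 1 Introduction

Zeroth-order methods replace derivatives by differences of function values. With Gaussian directions, a large difference interval has a precise meaning: the mean estimate is the gradient of a convolution of the objective (Nesterov & Spokoiny, 2017). Liang et al. (2026) propose a deterministic counterpart. Their method, CoCD, refreshes a buffer of coordinate-wise central differences in cyclic order, and they attribute the benefit of large intervals to *implicit landscape smoothing*.

The two kinds of smoothing differ. The $i$-th central difference is a partial derivative of the objective averaged along axis $i$ alone, so the $n$ coordinates descend on $n$ different functions. The resulting field need not be a gradient. That fact does not settle its behavior, since many non-gradient fields decrease some function and converge. Standard bias bounds do not settle it either. They bring the iterates into a ball around the minimizer and say nothing about the motion inside.

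In this work, we determine what that motion can be. Our contributions are as follows:

- **Sharp thresholds.** Uniqueness of the point where the differences vanish is lost exactly at $\theta=\sqrt{2/n}$. The existence of a landscape is lost between $\theta=2/\sqrt{n+2}$ and $\theta=2/\sqrt n$.
- **Universality and its limit.** We characterize when every $k$-dimensional flow can be realized, by a projection problem for the cross-polytope. Matching bounds give the largest dimension of an invariant set.
- **Consequences for CoCD.** We prove convergence below the landscape threshold and almost-everywhere nonconvergence just above it. Both hold for the discrete algorithm with its stale, decaying and truncated buffer.

## 2 Related Works

### 2.1 Finite Differences and Stale Buffers

Berahas et al. (2022) bound the bias of finite-difference gradients, which gives convergence to a neighborhood. Chayti et al. (2026) note that coordinate probes lack the smoothing identity of random probes, and pay a dimension factor for it. Dorn et al. (2026, Theorem E.6) obtain a linear rate governed by $\theta$ when the method chooses its interval. We keep the interval fixed and study the dynamics within the bias. We know of no earlier threshold for that problem.

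Buffers of partial derivatives also appear in SEGA (Hanzely et al., 2018). We handle staleness with virtual iterates, as in Mania et al. (2017).

### 2.2 Volume Contraction

Flows that contract $k$-dimensional volumes have compact invariant sets of dimension below $k$ (Douady & Oesterlé, 1980). For $k=2$, bounded trajectories converge (Smith, 1986; Li & Muldowney, 1995; see Wu et al., 2022). Our task is to find when central differences have these properties.

For the discrete algorithm we use an integrated form of the area argument, Lemma C.1. We prove it in full and do not count it as a contribution. Kwon et al. (2005) study a decomposition of the same form for linear systems.

### 2.3 Constructing Counterexamples

Goujaud et al. (2023) use interpolation to construct cycles of first-order methods. The cycles here persist as the learning rate tends to zero. Realizing arbitrary dynamics within a structured class follows the example of Smale (1976) for competing species. Our gluing tool is Ilmanen's insertion lemma (see Bernard, 2010), proved by the convex-envelope method of Azagra et al. (2018).

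## 3 Preliminaries

### 3.1 Problem Formulation and Notation

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$. Put $\kappa=L/\mu>1$ and $\theta=(L-\mu)/(L+\mu)$. For a fixed interval $\epsilon>0$, define

$$G_i(x)=\frac{f(x+\epsilon e_i)-f(x-\epsilon e_i)}{2\epsilon}.$$

We call $\dot x=-G(x)$ the *flow* and the zeros of $G$ the *resting points*.

**Definition 3.1 (Landscape).** A *landscape* for $f$ is a $C^1$ function $V$ with $\langle\nabla V(x),G(x)\rangle>0$ whenever $G(x)\neq0$.

This asks much less than $G=\nabla V$. A nonconstant periodic orbit of the flow rules it out.

Rescaling $x$ and $f$, we assume throughout that $\epsilon=1$ and $L+\mu=2$. Our results therefore apply at every fixed interval. The function class becomes

$$\mathcal F_\theta=\{\,f=\tfrac12\|x\|^2+\theta h:\ \nabla h\text{ is 1-Lipschitz}\,\}.$$

The field $G$ is $C^1$ and globally Lipschitz. Its Jacobian is $DG=I+\theta J$, where $J$ has rows

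$$J_i(x)=\tfrac12\big(\nabla h(x+e_i)-\nabla h(x-e_i)\big).\tag{1}$$

A *$k$-frame* is a matrix $Q\in\mathbb R^{n\times k}$ with $Q^\top Q=I$.

### 3.2 The Buffer and Its Virtual Iterates

Let the compute budget $B$ divide $n$, and put $K=n/B$. Let the memory budget $m\le n$ be a positive multiple of $B$, and let $\gamma\in[0,1]$ be the momentum. Write $\Pi_t$ for the projection onto coordinate block $t\bmod K$. Starting from an empty buffer, CoCD is

$$\hat g_t=\sum_{0\le j<m/B,\ j\le t}\gamma^j\,\Pi_{t-j}G(x_{t-j}),\qquad x_{t+1}=x_t-\alpha\hat g_t,$$

with $0^0=1$. This includes block cyclic coordinate descent ($\gamma=0$) and full finite-difference descent ($B=n$). Each query is eventually applied with total weight

$$\eta=\alpha\sum_{0\le j<m/B}\gamma^j .$$

*Sweep* $r$ consists of the steps $rK\le t<(r+1)K$. Let $g_r=\sum_t\Pi_tG(x_t)$, summed over that sweep. Set $g_{-1}=0$, $z_0=x_0$ and $z_{r+1}=z_r-\eta g_r$. During sweep $r$, all queries from sweeps before $r-1$ have been fully applied. Hence

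$$x_t-z_r=\eta\,(M_tg_{r-1}-M_t'g_r),\tag{2}$$

where $M_t,M_t'$ are diagonal, have entries in $[0,1]$, and do not depend on $f$ or $x_0$.

## 4 Methodology: The Geometry of the Stencil

The query offsets form the *stencil* $\mathcal S=\{\pm e_1,\dots,\pm e_n\}$. Two extremal quantities describe it. The first drives our constructions, and the second limits them.

**Definition 4.1 (Stencil Constants).** Let

$$\sigma_k(n)=\min_{k\text{-frames }Q}\ \max_{a\ne b\in\mathcal S}\frac{\|Q^\top(a-b)\|}{\|a-b\|}.$$

Let $F_k(n)$ be the maximum of $\sum_i\|v_i\|^2$ over $v_1,\dots,v_n\in\mathbb R^k$ satisfying

$$\|v_i\|\le1,\qquad\|v_i\pm v_j\|\le\sqrt2\quad(i\ne j).\tag{3}$$

**Lemma 4.2 (Jacobian Constraints).** For every $f\in\mathcal F_\theta$, every point and every $k$-frame $Q$,

$$\|JQ\|_F^2\le F_k(n),\qquad \operatorname{tr}(Q^\top DG\,Q)\ge k-\theta\sqrt{kF_k(n)}.$$

If $DG\,Q=0$ at some point, then $\theta\ge\sigma_k(n)$.

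**Lemma 4.3 (Bounds on the Stencil Constants).**

(a) $F_k(n)\le n$ and $F_2(n)\le n/2+1$. For $n\ge3$, $F_1(n)\le n/2$. For every $t>0$,
$$F_k(n)\le(\tfrac12+t)n+\tfrac12(1+t^{-1/2})^k.$$

(b) $\sigma_k(n)^2\le2/\lfloor n/k\rfloor$ and $\sigma_2(n)\le2\cos(\frac{\pi}{2n})/\sqrt n$. With $\Lambda=12\ln(2n^2)$,
$$\sigma_k(n)^2\le(k+\sqrt{k\Lambda})/n\qquad\text{for }\Lambda\le k<n.$$

*Proofs.* See Appendix A.

**Interpretation.** In a space of low dimension, $n$ vectors must crowd together, and (3) forces most squared lengths down to about $1/2$. Once $k\gg\log n$, the vectors can be nearly orthogonal, and their squared lengths can approach $1$.

## 5 Theoretical Analysis

We first describe the flows that central differences produce (§5.1). We then locate the landscape threshold (§5.2) and treat the discrete algorithm (§5.3).

### 5.1 The Dynamics Created by Implicit Smoothing

**Theorem 5.1 (Realization).** Let $\theta>\sigma_k(n)$, and let $W$ be any $C^\infty$ vector field on $\mathbb R^k$. There are a $C^\infty$ function $f\in\mathcal F_\theta$, a $k$-frame $Q$ and constants $s,\tau>0$ with the following property. In the coordinates $x=sQu+y$ with $Q^\top y=0$, the flow on $\{\|u\|\le1,\ \|y\|\le s\}$ is exactly

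$$\dot u=\tau W(u),\qquad\dot y=-y.$$

If $\theta<\sigma_k(n)$, this is impossible for $W=0$.

*Proof.* See Appendix B.

**Corollary 5.2 (Exact Uniqueness Threshold).** Let $n\ge3$. If $\theta<\sqrt{2/n}$, every $f\in\mathcal F_\theta$ has exactly one resting point. If $\theta>\sqrt{2/n}$, some $f\in\mathcal F_\theta$ has a whole segment of them.

*Proof.* In the first case, Lemmas 4.2 and 4.3 with $k=1$ make $G$ strongly monotone, hence bijective. In the second, apply Theorem 5.1 with $k=1$ and $W=0$. ∎

Let $d(n,\theta)$ be the supremum, over $f\in\mathcal F_\theta$, of the Hausdorff dimension of a compact invariant set of the flow.

**Theorem 5.3 (Largest Dimension).** We always have $d(n,\theta)\le\theta^2n+1$. As $n\to\infty$, with $\theta$ allowed to depend on $n$:

1. If $\theta^2n/\log n\to\infty$, then $d=(1+o(1))\,\theta^2n$.
2. If $\theta^2n\to\infty$ and $\theta^2n=o(\log n)$, then $d=(\frac12+o(1))\,\theta^2n$.
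3. If $\theta^2n\to c$ and $k\ge1$ is a fixed integer, then eventually $d<k$ when $c<2k$, and $d\ge k$ when $c>2k$.

Each lower bound is reached at a dimension in which every smooth field is realized as in Theorem 5.1.

*Proof.* See Appendix B.

### 5.2 The Landscape Threshold

Put $\rho=\theta\sqrt{n+2}/2$.

**Theorem 5.4 (Existence of a Landscape).**

(a) If $\rho<1$, every $f\in\mathcal F_\theta$ has a landscape $V$ with
$$\langle\nabla V,G\rangle=\|G\|^2,\qquad\|\nabla V\|\le\|G\|/(1-\rho).$$

(b) If $\theta>\sigma_2(n)$, and in particular if $\theta\ge2/\sqrt n$, then the flow of some $C^\infty$ function in $\mathcal F_\theta$ has an attracting periodic orbit. That function has no landscape.

*Proof.* Part (a) follows from Lemma C.1. For (b), apply Theorem 5.1 to $W(u)=(1-4\|u\|^2)u+u^\perp$, where $u^\perp=(-u_2,u_1)$. ∎

### 5.3 Convergence and Nonconvergence of CoCD

**Theorem 5.5 (Convergence Below the Threshold).** Let $\rho<1$, $f\in\mathcal F_\theta$ and $0<\eta\le(1-\rho)/18$. For all $B,m,\gamma$ and $x_0$, the CoCD iterates converge to a resting point, and

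$$\sum_{r\ge0}\|G(x_{rK})\|^2\le\frac{12}{\eta(1-\rho)}\Big(\|x_0-x^*\|+\frac1{1-\theta}\Big)^2.$$

*Proof.* See Appendix C.

**Theorem 5.6 (Nonconvergence Above the Threshold).** Suppose $\theta^2(\lfloor n/2\rfloor-2)>2$, which holds if $n>4/\theta^2+5$. There are $\eta_0>0$ and a $C^\infty$ function $f\in\mathcal F_\theta$, whose only resting point is $x^*$, with the following property. For all $B,m,\gamma$ and $0<\eta\le\eta_0$, the initial points from which CoCD converges form a set of Hausdorff dimension at most $n-2$.

For $\gamma=1$ and $m=n$, every other initial point also gives $\|\hat g_t-\hat g_{t-1}\|\not\to0$.

*Proof.* See Appendix D.

**Interpretation.** In this example the finite-difference gradient is exact at the minimizer and vanishes nowhere else, yet almost no run converges. Liang et al. (2026, §5.2) state that convergence of the gradient estimates, meaning $\|\hat g_t-\hat g_{t-1}\|\to0$, extends to $\epsilon>0$. Theorem 5.6 shows that this fails for objectives that are bounded below, even strongly convex ones. Convergence to an $\epsilon$-dependent neighborhood is not contradicted.

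## 6 Evaluation of the Thresholds

The table evaluates the formulas above. It reports no experiments.

| $\kappa$ | Convergence guaranteed (Thm. 5.5) | A limit cycle is possible (Thm. 5.4) | Almost-everywhere failure is possible (Thm. 5.6) | $\lim_n d/n$ |
|---|---|---|---|---|
| 1.1 | $n\le1761$ | $n\ge1764$ | $n\ge1770$ | 0.002 |
| 2 | $n\le33$ | $n\ge36$ | $n\ge42$ | 0.11 |
| 10 | $n\le3$ | $n\ge6$ | $n\ge10$ | 0.67 |

In the plane a landscape exists for every $\kappa$. In $\mathbb R^3$, projecting onto the plane normal to $(1,2,3)$ gives $\sigma_2(3)^2\le27/28$, so cycles occur for $\kappa\ge110$. Taking $W$ to be a rescaled Lorenz field gives a Lorenz attractor whenever $\theta^2\lfloor n/3\rfloor>2$. For $\kappa=2$, this means $n\ge57$.

## 7 Conclusion and Future Work

**Theoretical Contributions.** Central differences are guaranteed to descend on a landscape only when the condition number is within about $4/\sqrt n$ of one. At a fixed condition number, they can produce arbitrary dynamics in a fraction $\theta^2$ of the dimensions, and asymptotically in no more.

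**Limitations and Future Directions.** These are worst-case results. The objectives are built for a given interval, and their cycles may be small and slow. We do not claim that such cycles occur in neural network training. The critical $n$ for a landscape is determined only to within two, and the crossover $\theta^2n\asymp\log n$ in Theorem 5.3 remains open.

## References

- Absil, P.-A., Mahony, R., Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- Azagra, D., Le Gruyer, E., Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- Berahas, A. S., Cao, L., Choromanski, K., Scheinberg, K. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 2022.
- Bernard, P. Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Semin. Mat. Univ. Padova*, 2010.
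- Chayti, E. M., Mirrokni, A., Jaggi, M. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.
- Dasgupta, S., Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
- Dorn, Y., et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- Douady, A., Oesterlé, J. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 1980.
- Goujaud, B., Dieuleveut, A., Taylor, A. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.
- Hanzely, F., Mishchenko, K., Richtárik, P. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.
- Kwon, C., Ao, P., Thouless, D. J. Structure of stochastic dynamics near fixed points. *PNAS*, 2005.
- Li, M. Y., Muldowney, J. S. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.*, 1995.
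- Liang, C., Sun, X., Wang, Q., Rakita, D. Turning stale gradients into stable gradients: Coherent coordinate descent with implicit landscape smoothing for lightweight zeroth-order optimization. arXiv:2605.14373, 2026.
- Mania, H., et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.
- Nesterov, Y., Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Smale, S. On the differential equations of species in competition. *J. Math. Biol.*, 1976.
- Smith, R. A. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh A*, 1986.
- Wu, C., Kanevskiy, I., Margaliot, M. $k$-contraction: Theory and applications. *Automatica*, 2022.

## Appendix A. Proofs of the Stencil Bounds

**Proof of Lemma 4.2.** By (1), $\|J_i\|\le1$. For $i\neq j$,

$$2(J_i\pm J_j)=[\nabla h(x+e_i)-\nabla h(x\mp e_j)]+[\nabla h(x\pm e_j)-\nabla h(x-e_i)],$$

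and each bracket has norm at most $\sqrt2$. The rows $v_i=Q^\top J_i$ of $JQ$ therefore satisfy (3), which gives the first bound. The second follows from $|\operatorname{tr}(Q^\top JQ)|\le\sqrt k\,\|JQ\|_F$.

If $DG\,Q=0$, then $Q^\top e_i=-\theta v_i$. By (3), $\|Q^\top(a-b)\|\le\theta\|a-b\|$ for all $a,b\in\mathcal S$. ∎

**Proof of Lemma 4.3(a).** The bound $F_k\le n$ is immediate.

For $k=1$, let $w=\max_i|v_i|$. If $w\le1/\sqrt2$, the sum is at most $n/2$. Otherwise it is at most $w^2+(n-1)(\sqrt2-w)^2$. This expression is convex on $[1/\sqrt2,1]$, with endpoint values $n/2$ and $1+(n-1)(3-2\sqrt2)$. The latter is at most $n/2$ for $n\ge3$.

For general $k$, put $s_i=\|v_i\|^2-\frac12\le\frac12$. Condition (3) gives $2|\langle v_i,v_j\rangle|\le1-s_i-s_j$. If $s_i,s_j>0$, then $2\|v_i\|\|v_j\|\ge1$, so the angle between the two vectors satisfies

$$s_i+s_j\le1-|\cos\phi_{ij}|.\tag{4}$$

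Let $k=2$. We show that the positive $s_i$ sum to at most $1$. This is clear if at most one is positive. Otherwise, order the corresponding lines cyclically by angle. The consecutive gaps sum to $\pi$, and $1-|\cos\phi|\le2\phi/\pi$ on $[0,\pi]$. Summing (4) over consecutive pairs gives $2\sum_{s_i>0}s_i\le2$.

For the last bound, (4) shows that the unit vectors $v_i/\|v_i\|$ with $s_i>t$ are more than $2\sqrt t$ apart. The balls of radius $\sqrt t$ about them are disjoint and lie in a ball of radius $1+\sqrt t$. There are thus at most $(1+t^{-1/2})^k$ such indices, and each has $s_i\le\frac12$. ∎

**Proof of Lemma 4.3(b).** Put $N=\lfloor n/k\rfloor$. Take as columns of $Q$ the normalized indicators of $k$ disjoint groups of $N$ coordinates. Then $\|Q^\top(a-b)\|^2\le4/N$, while $\|a-b\|^2\ge2$.

For $k=2$, take the rows $\sqrt{2/n}\,(\cos\frac{\pi i}n,\sin\frac{\pi i}n)$. This frame maps $\mathcal S$ onto a regular $2n$-gon of radius $\sqrt{2/n}$. Non-antipodal pairs have ratio at most $2\cos(\frac\pi{2n})/\sqrt n$. Antipodal pairs have ratio $\sqrt{2/n}$, which is no larger.

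Finally, let $Q$ be a uniformly random $k$-frame, $v$ a unit vector and $0<t\le1$. Dasgupta & Gupta (2003, Lemma 2.2) give

$$\Pr\big[\|Q^\top v\|^2\ge(1+t)k/n\big]\le e^{-k(t-\ln(1+t))/2}\le e^{-kt^2/12}.$$

Take $t=\sqrt{\Lambda/k}$ and a union bound over the fewer than $2n^2$ pairs. ∎

## Appendix B. Proofs of Realization and Dimension

**Lemma B.1 (Insertion).** Let $\mathcal H^-$ and $\mathcal H^+$ be finite nonempty families of functions with $\beta$-Lipschitz gradients, and suppose $\max\mathcal H^-\le\min\mathcal H^+$. Then some $h_0$ with $\beta$-Lipschitz gradient lies between these two functions. It can be chosen invariant under every orthogonal map that preserves $\min\mathcal H^+$.

*Proof.* The function $w=\min\mathcal H^++\frac\beta2\|\cdot\|^2$ satisfies

$$w(x+y)+w(x-y)\le2w(x)+2\beta\|y\|^2,$$

and it lies above the convex function $\max\mathcal H^-+\frac\beta2\|\cdot\|^2$. Its convex envelope $\bar w$ lies between the two. The envelope satisfies the same inequality, as one sees by translating every point of a convex combination by $\pm y$. Hence $h_0=\bar w-\frac\beta2\|\cdot\|^2$ is continuous, with second differences in $[-\beta\|y\|^2,\beta\|y\|^2]$. Equivalently, $\nabla h_0$ is $\beta$-Lipschitz. The formula for $h_0$ preserves the stated symmetries. ∎

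We also use that half the squared distance to a closed convex set has a 1-Lipschitz gradient.

**Proof of Theorem 5.1.** Let $Q$ attain $\sigma_k(n)$, and put $\beta_0=\sigma_k(n)/\theta<1$. Consider $q(x)=-\|Q^\top x\|^2/(2\theta)$. Its curvature is too large for it to serve as $h$. We show that its tangent planes $\ell_a$ at the points $a\in\mathcal S$ can nevertheless be glued together.

The planes $\ell_a$ and $\ell_b$ agree at $c=(a+b)/2$, and their gradients differ by at most $\beta_0\|a-b\|$. Thus

$$\ell_a(x)-\ell_b(x)\le\beta_0\|a-b\|\,\|x-c\|\le\tfrac{\beta_0}2\big(\|x-a\|^2+\|x-b\|^2\big).$$

Choose $\beta<1$ and $0<\delta\le\frac12$ with $\beta(1-\sqrt2\delta)^2\ge\beta_0$. Put $p_a(x)=(\|x-a\|-\delta)_+$. For $a\ne b$, the vector $(\|x-a\|,\|x-b\|)$ has norm at least $1$ and lies within $\sqrt2\delta$ of $(p_a,p_b)$. Therefore

$$\ell_a-\ell_b\le\tfrac\beta2(p_a^2+p_b^2).$$

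Apply Lemma B.1 to $\mathcal H^\pm=\{\ell_a\pm\frac\beta2p_a^2:a\in\mathcal S\}$. The result equals $\ell_a$ within distance $\delta$ of $a$. Convolve it with a radial mollifier of radius $\delta/2$. This gives a $C^\infty$ function $h_1$ with $\|\nabla^2h_1\|\le\beta$ that equals $\ell_a$ within distance $\delta/2$ of $a$. For $\|x\|\le\delta/2$,

$$\tfrac\theta2\big(h_1(x+e_i)-h_1(x-e_i)\big)=-(QQ^\top x)_i.$$

Put $s=\delta/4$. Let $Z$ be a smooth field supported in $\{\|x\|\le\delta\}$ and equal to $sQW(Q^\top x/s)$ on $\{\|x\|\le\delta/2\}$. Define

$$h(x)=h_1(x)-\frac\tau\theta\sum_i\big(Z_i(x-e_i)-Z_i(x+e_i)\big).$$

For small $\tau>0$ we have $\|\nabla^2h\|\le1$. Distinct stencil points are at least $\sqrt2$ apart, so for $\|x\|\le\delta/2$,

$$G(x)=(I-QQ^\top)x-\tau Z(x).$$

This is the claimed flow. Conversely, realizing $W=0$ forces $DG(0)Q=0$, so $\theta\ge\sigma_k(n)$ by Lemma 4.2. ∎

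**Proof of Theorem 5.3.** We use the theorem of Douady & Oesterlé (1980) in the following form. Suppose a $C^1$ diffeomorphism maps a compact set onto itself, and the product of the $k$ largest singular values of its derivative is below $1$ on that set. Then the set has Hausdorff dimension below $k$.

Under the linearized flow, the logarithm of a $k$-volume has derivative $-\operatorname{tr}(Q^\top DG\,Q)$, where the frame $Q$ spans the current subspace. Lemma 4.2, and Theorem 5.1 with $W=0$, therefore give

$$\theta^2F_k(n)<k\ \Rightarrow\ d\le k,\qquad\theta>\sigma_k(n)\ \Rightarrow\ d\ge k.\tag{5}$$

The first conclusion is in fact strict. The contraction rate and the bound on $\|DG\|$ are uniform over $\mathcal F_\theta$. So the product stays below $1$ when its $k$-th factor is raised to a fixed power $1-\xi$, and the fractional form of the same theorem gives $d\le k-\xi$.

Since $F_k\le n$, the choice $k=\lfloor\theta^2n\rfloor+1$ gives the general upper bound. Now fix a small $t>0$ and apply Lemma 4.3.

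In case 1, $k=\lfloor(1-t)\theta^2n\rfloor$ eventually satisfies $k\ge\Lambda$ and $k+\sqrt{k\Lambda}<\theta^2n$. Hence $\sigma_k<\theta$.

For $k=o(\log n)$ we have $(1+t^{-1/2})^k=n^{o(1)}$. Thus $F_k\le(\frac12+t+o(1))n$, and also $\sigma_k^2\le(2+o(1))k/n$. Case 2 follows from (5) with $k=\lceil(\frac12+2t)\theta^2n\rceil$ and $k=\lfloor(\frac12-t)\theta^2n\rfloor$. Case 3 follows from the same estimates with $k$ fixed. In each case $t$ may be taken arbitrarily small. ∎

## Appendix C. Proofs of Convergence

Assume $\rho<1$. Then $\theta\sqrt n<2$, so $G$ is 3-Lipschitz.

**Lemma C.1.** There are a $C^1$ function $V$ and a continuous field $S$ of skew-symmetric matrices such that $\nabla V=(I+S)G$ and $\|S\|\le\rho/(1-\rho)$.

*Proof.* Let $\Phi_t$ be the flow and $\Omega=DG^\top-DG$. By Lemmas 4.2 and 4.3, $\Phi_t$ multiplies areas by at most $e^{-2(1-\rho)t}$. For orthonormal $v,w$,

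$$|v^\top\Omega w|\le\theta(\|Jv\|+\|Jw\|)\le\theta\sqrt{2F_2(n)}\le2\rho.$$

Hence $|v^\top\Omega w|\le2\rho\|v\wedge w\|$ for all $v,w$. With $Y_t=D\Phi_t(x)$, the skew matrices

$$S_T(x)=\int_0^TY_t^\top\,\Omega(\Phi_tx)\,Y_t\,dt$$

therefore converge uniformly to a continuous $S$ with $\|S\|\le\rho/(1-\rho)$.

Put $b_t(x)=Y_t^\top G(\Phi_tx)$. From $\dot Y_t=-DG(\Phi_tx)Y_t$ and $G(\Phi_tx)=Y_tG(x)$ we get

$$\partial_tb_t+\nabla_x\|G(\Phi_tx)\|^2=Y_t^\top\,\Omega(\Phi_tx)\,Y_t\,G(x).$$

Integrating in $t$ shows that $(I+S_T)G-b_T$ is a gradient. The circulation of $b_T$ around a triangle equals the circulation of $G$ around its image under $\Phi_T$. By Stokes' theorem, its absolute value is at most $2\rho e^{-2(1-\rho)T}$ times the area of the triangle. Letting $T\to\infty$, the continuous field $(I+S)G$ has zero circulation around every triangle. It is therefore a gradient. ∎

**Proof of Theorem 5.5.**

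*Step 1: Bounds on $V$.* The central difference of $h$ averages $\partial_ih(x+ue_i)$ over $|u|\le1$. Hence $\|G-\nabla f\|\le\theta\sqrt n/2\le1$, and

$$\langle G(x),x-x^*\rangle\ge(1-\theta)\|x-x^*\|^2-\|x-x^*\|.\tag{6}$$

Every trajectory of the flow thus enters a fixed compact ball, and $V$ does not increase along it. So $V$ attains its minimum at some point $x^\circ$. This is a resting point, and $\|x^\circ-x^*\|\le1/(1-\theta)$ by (6). For any resting point $y$, Lemma C.1 gives

$$|V(x)-V(y)|\le\frac{3\|x-y\|^2}{2(1-\rho)}.\tag{7}$$

*Step 2: Descent.* By (2), throughout sweep $r$ the $i$-th coordinate of $x_t-z_r$ has modulus at most $w_i=\eta(|g_{r-1,i}|+|g_{r,i}|)$. Since $\|J_i\|\le1$, we get $|g_{r,i}-G_i(z_r)|\le w_i+\theta\|w\|$. Therefore

$$\|g_r-G(z_r)\|\le3\eta(\|g_{r-1}\|+\|g_r\|).\tag{8}$$

At $y=z_r-u\eta g_r$ with $u\in[0,1]$, it follows that

$$\|G(y)-g_r\|\le3\eta\big(\|g_{r-1}\|+(1+u)\|g_r\|\big).$$

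We have $\langle Sg_r,g_r\rangle=0$ and $3\eta\|I+S\|\le\frac16$. Integrating $\nabla V$ along the segment gives

$$\begin{aligned}V(z_{r+1})-V(z_r)&\le-\eta\|g_r\|^2+\tfrac\eta6\|g_r\|\big(\|g_{r-1}\|+\tfrac32\|g_r\|\big)\\&\le-\tfrac{2\eta}3\|g_r\|^2+\tfrac\eta{12}\|g_{r-1}\|^2.\end{aligned}$$

Put $E_r=V(z_r)+\frac\eta3\|g_{r-1}\|^2$ and $\nu_r^2=\|g_r\|^2+\|g_{r-1}\|^2$. Then

$$E_r-E_{r+1}\ge\tfrac\eta4\nu_r^2.\tag{9}$$

By (2) and (8), both $\|G(z_r)\|$ and $\|G(x_{rK})\|$ are at most $\frac43\|g_r\|+\frac13\|g_{r-1}\|\le\sqrt2\,\nu_r$. Summing (9) and applying (7) with $y=x^\circ$ proves the stated bound.

*Step 3: Convergence to one point.* We use the capture argument of Absil et al. (2005). Since $\nu_r\to0$, we have $G(z_r)\to0$ and $z_{r+1}-z_r\to0$. The sequence $(z_r)$ is bounded by (6). Its limit set $X$ is therefore compact and connected, and consists of resting points. On $X$, the function $V$ equals $E_\infty=\lim E_r$.

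Suppose $X$ is not a single point, and take $y\in X$. The matrix $DG(y)$ is singular, because $y$ is not an isolated zero. Its kernel is one-dimensional by the trace bound of Lemma 4.2 with $k=2$. Choose $n-1$ components $\bar G$ of $G$ with independent gradients at $y$, and complete them to a $C^1$ chart $(\xi,\bar G)$. Near $y$, all resting points lie on the $\xi$-axis.

A nontrivial compact connected set has nontrivial connected subsets in every neighborhood of each of its points. So $X$ contains an arc of this axis. Let $y'$ be an interior point of the arc. For $x$ near $y'$, the point with coordinates $(\xi(x),0)$ belongs to $X$ and lies within $O(\|G(x)\|)$ of $x$. By (7), $V(x)-E_\infty=O(\|G(x)\|^2)$.

Consequently $E_r-E_\infty=O(\nu_r^2)$ whenever $z_r$ is in a fixed neighborhood of $y'$. By (9), the gap $E_r-E_\infty$ then shrinks by a fixed factor, while

$$\|z_{r+1}-z_r\|\le2\sqrt{\eta(E_r-E_\infty)}.$$

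Start from a late index with $z_r$ very close to $y'$. The step lengths are dominated by a geometric series whose sum is too small to leave the neighborhood. So $z_r$ converges, a contradiction. Hence $X$ is a single point, and $x_t$ converges to it by (2). ∎

## Appendix D. Proof of Nonconvergence

Let $N=\lfloor n/2\rfloor$. We construct $h$ on $\mathbb R^{2N}$. If $n$ is odd, we extend it independently of the last coordinate, so that $G_n(x)=x_n$. Split the first $2N$ coordinates into two equal groups. Let $Q$ have their normalized indicators as columns, and put

$$P=I-QQ^\top,\qquad\lambda=\theta\sqrt N,\qquad R^2=2-4/N.$$

Then $\|P(a-b)\|\ge R$ for distinct stencil points. The hypothesis $\theta^2(N-2)>2$ is equivalent to $1/(2\lambda)<\lambda R^2/8$.

*Step 1: A planar map.* Lowering a slope from $1$ to $0$ at rate $\lambda$ gains height $1/(2\lambda)$. So there are $s>0$ and a smooth odd function $\psi$, constant for large arguments, with

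- $\psi(v)=v$ on $[0,s]$, and $0<\psi(v)<v$ for $v>s$;
- $\sup|\psi''|<\lambda$ and $\sup|\psi|<\lambda R^2/8$.

Let $\chi\ge0$ be a smooth, compactly supported cutoff equal to $1$ on $[0,2s]$. Define the odd map

$$T(u)=(\psi(u_1),\psi(u_2))+\tau\chi(\|u\|)\big((1-4\|u\|^2/s^2)u+u^\perp\big).$$

Fix $0<\tau\le1-\theta$ so small that $\sup\|\nabla^2T_j\|<\lambda$ and $\sup|T_j|<\lambda R^2/8$ for $j=1,2$. On the square $[-s,s]^2$ we have $\langle T(u)-u,u^\perp\rangle=\tau\|u\|^2$. Outside it we have $\langle T(u)-u,u\rangle<0$. The only fixed point of $T$ is therefore $0$.

*Step 2: Realizing the map on a whole plane.* For $a=\pm e_i$ with $i$ in group $j$, put

$$\varphi_a(x)=\mp T_j(Q^\top(x-a))/\lambda,\qquad p_a(x)=(\|P(x-a)\|-\delta)_+.$$

Choose $\beta<1$, $0<\delta<R/2$ and $H$ such that

$$\|\nabla^2\varphi_a\|\le\beta,\qquad|\varphi_a|\le H\le\beta(R-2\delta)^2/8.$$

For $a\neq b$ we have $p_a+p_b\ge R-2\delta$, so $\frac\beta2(p_a^2+p_b^2)\ge2H\ge\varphi_a-\varphi_b$. The functions $\varphi_a\pm\frac\beta2p_a^2$ have $\beta$-Lipschitz gradients, because their two summands depend on orthogonal variables.

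Apply Lemma B.1 with $\mathcal H^\pm=\{\varphi_a\pm\frac\beta2p_a^2\}_a\cup\{\pm H\}$. This gives a bounded $h_0$ that equals $\varphi_a$ wherever $p_a=0$. Let $\varrho$ be a radial mollifier of radius below $\delta$. Let $\zeta$ be a fixed smooth cutoff, equal to $1$ near $0$ and to $0$ beyond $R/2$. Set

$$h=h_0*\varrho+\sum_a\zeta(\|P(x-a)\|)\,(\varphi_a-\varphi_a*\varrho).$$

The derivatives of $\varphi_a$ are bounded, so the sum tends to zero uniformly in $C^2$ as the mollifier shrinks. We may thus assume $\|\nabla^2h\|\le1$. The function $h$ is smooth, bounded, even, and invariant under permutations within each group. In particular, $x^*=0$. Since $h=\varphi_a$ on the plane $a+\operatorname{range}Q$,

$$G(Qu)=Q(u-T(u))\qquad\text{for all }u\in\mathbb R^2.\tag{10}$$

*Step 3: Excluding other resting points.* Let $i,j$ lie in the same group, and put $w=x_i-x_j$. Fix a sign. Parametrize the line through $x\pm e_i$ and $x\pm e_j$ by $v=\langle\,\cdot\,,e_i-e_j\rangle/\sqrt2$. By symmetry $h$ is even in $v$, so its derivative along the line is at most $|v|$ in modulus. The two points have parameters $(w+1)/\sqrt2$ and $(w-1)/\sqrt2$, in some order. Hence

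$$|h(x\pm e_i)-h(x\pm e_j)|\le\tfrac14\big|(w+1)^2-(w-1)^2\big|=|w|.$$

It follows that $(G_i-G_j)(x_i-x_j)\ge(1-\theta)(x_i-x_j)^2$. Summing over the pairs in each group gives

$$\langle G(x),Px\rangle\ge(1-\theta)\|Px\|^2.\tag{11}$$

By (10) and (11), the only resting point is $0$.

The matrix $A=DG(0)$ commutes with permutations within groups, and with reflection of the spare coordinate if there is one. Averaging these symmetries shows that it commutes with $P$. Put $\Sigma=I-2P$. Linearizing (10) and (11) at $0$ gives

$$\langle\Sigma v,Av\rangle\le-\tau\|v\|^2\qquad\text{for all }v.\tag{12}$$

*Step 4: Comparing two runs.* Put $C=2\sqrt n$ and $\eta_0=\tau/(10C^2)$, so that $C\eta\le\frac18$. Let $\Delta$ denote the difference between two runs with the same parameters. By (2) and $\|\nabla G_i\|\le2$,

$$\Delta g_r=A_r\Delta z_r+\omega_r,\qquad\|A_r\|\le C,\qquad\|\omega_r\|\le C\eta(\|\Delta g_{r-1}\|+\|\Delta g_r\|).$$

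Here row $i$ of $A_r$ is the average of $\nabla G_i$ over the segment joining the two iterates at which coordinate $i$ is queried.

We claim that $\|\Delta g_r\|\le2C\|\Delta z_r\|$. If this holds at $r-1$, then

$$\|\Delta z_r\|\ge\tfrac34\|\Delta z_{r-1}\|,\qquad\|\Delta g_{r-1}\|\le\tfrac83C\|\Delta z_r\|.$$

The second inequality is trivial at $r=0$. It gives $\frac78\|\Delta g_r\|\le\frac43C\|\Delta z_r\|$, which proves the claim by induction. Consequently $x_0\mapsto z_r$ is injective with a Lipschitz inverse, and $\|\omega_r\|\le5C^2\eta\|\Delta z_r\|$.

*Step 5: The convergent runs.* Suppose $x_t\to y$. Then $g_r\to G(y)$, and $(z_r)$ is bounded by (2). This forces $G(y)=0$, so $y=0$ and $z_r\to0$.

Choose a ball about $0$ so small that $\|A_r-A\|\le\tau/4$ whenever both runs spend sweep $r$ in it. Let $X_j$ be the set of initial points whose runs converge and stay in this ball from sweep $j$ onward. Put

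$$\mathcal Q(v)=\langle\Sigma v,v\rangle=\|Q^\top v\|^2-\|Pv\|^2.$$

For two initial points in $X_j$ and $r\ge j$, inequality (12) and Step 4 give

$$\mathcal Q(\Delta z_{r+1})-\mathcal Q(\Delta z_r)\ge\eta\big(\tfrac32\tau-14C^2\eta\big)\|\Delta z_r\|^2\ge0.$$

Since $\Delta z_r\to0$, we must have $\mathcal Q(\Delta z_j)\le0$. The points $z_j$ arising from $X_j$ therefore lie on a 1-Lipschitz graph over a subset of $\operatorname{range}P$. By Step 4, $X_j$ has Hausdorff dimension at most $n-2$. So does $\bigcup_jX_j$, which is the set of all initial points with convergent runs.

*Step 6: The gradient estimates.* Let $\gamma=1$ and $m=n$. When coordinate $i$ is queried in sweep $r$, its value is exactly $z_{r,i}$. Since $h$ is bounded, $g_r=z_r+O(1)$. Thus $z_{r+1}=(1-\eta)z_r+O(\eta)$, and $(z_r)$ is bounded.

Suppose $\hat g_t-\hat g_{t-1}\to0$. Since $g_r=\hat g_{(r+1)K-1}$, we get $g_{r+1}-g_r\to0$. For each fixed $j$, then,

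$$z_{r+j}-z_r=-j\eta g_r+o(1).$$

Boundedness of $(z_r)$ gives $\limsup_r\|g_r\|=O(1/j)$ for every $j$, so $g_r\to0$. By (2), $x_t-z_r\to0$ and $G(z_r)\to0$. As $0$ is the only resting point, $x_t\to0$. Every nonconvergent run therefore has $\|\hat g_t-\hat g_{t-1}\|\not\to0$. This proves Theorem 5.6. ∎
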